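# Smoothed Complexity of Reference-Point-Based Branch and Bound for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much work a reference point saves in Lipschitz multiobjective optimization. In the worst case it saves nothing: with $n$ variables, every algorithm needs order $\varepsilon^{-n}$ evaluations. We show that the answer changes when the $m$ objectives, which are arbitrary Lipschitz functions, undergo a small random linear perturbation. A branch and bound algorithm then represents a region of interest of width $\sigma\le1$ to precision $\varepsilon$ with an expected number of evaluations of order
$$\varepsilon^{-n/2}(1+\sigma/\varepsilon)^{\min\{n,\,m-1\}/2},$$
and no algorithm does better. The upper and lower bounds agree in $\varepsilon$, in $\sigma$ and in the size of the perturbation, apart from the fourth root of a logarithm when $n=m$. Moreover, the most preferred solution costs $\varepsilon^{-n/2}$ evaluations, up to logarithms, even if the reference point is chosen with full knowledge of the perturbed problem. No differentiability, convexity or growth condition is assumed.

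**Keywords** Multiobjective optimization · Branch and bound algorithm · Reference point · Smoothed analysis · Evaluation complexity

**Mathematics Subject Classification** 90C26 · 90C29 · 90C60

## 1 Introduction

A multiobjective optimization problem (MOP) usually has infinitely many Pareto solutions, and a decision maker has to choose among them. Solution methods are called a priori, interactive or a posteriori according to the stage at which the decision maker's preferences enter [10]. An a posteriori method approximates the whole Pareto front, although most of it will never be used. The other methods try to avoid this expense, often by asking for a reference point [19].

Branch and bound algorithms solve nonconvex MOPs with a global guarantee. For instance, Fernández and Tóth [9] use interval bounds, Niebling and Eichfelder [16] use convex underestimators, and Eichfelder et al. [8] give a general framework based on enclosures. Wu and Yang [20] add a discarding test that confines the search to a region of interest, described by a reference point and a width $\sigma$. Their purpose is to reduce the computational cost. Their analysis bounds the depth of the search tree, but this bound does not involve the preferences, and the number of boxes is left open.

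Worst-case analysis cannot reveal the saving. For Lipschitz MOPs, a uniform covering of the feasible region is optimal in the worst case [22], and it has order $\varepsilon^{-n}$ points. For one objective, Bachoc et al. [2] and Zhao [21] express the cost of a certified solution of a given instance as an integral. The integral is small only if the instance has few near-optimal points, and this remains a hypothesis on the instance.

Smoothed analysis [17] replaces such hypotheses by a small random perturbation of an arbitrary instance. Moitra and O'Donnell [14] and Brunsch and Röglin [3] bound the smoothed number of Pareto solutions of discrete problems in which all objectives but one are linear. Cortild and Cartis [6] treat gradient and Newton methods under random quadratic perturbations. Generic linear perturbations are also known to remove degeneracy in a qualitative sense [7]. We are not aware of a smoothed complexity bound for Lipschitz MOPs. For smooth objectives one can argue that each fixed interior point is unlikely to be nearly critical. This argument fails for Lipschitz objectives, because a kink can remain efficient under every small perturbation.

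In this paper, we find the smoothed complexity of the problem. Let a random linear function with coefficients of size $\tau$ be added to each objective, and put
$$
R(\varepsilon)=\min\Big\{1,\sqrt{\tfrac{\sigma+\varepsilon}{\tau}}\Big\},\qquad
N(\varepsilon)=\min\Big\{\Big(\frac{R(\varepsilon)}{\varepsilon}\Big)^{n},\ \frac1{(\tau\varepsilon)^{n/2}}\Big(\frac{R(\varepsilon)^2}{\varepsilon}\Big)^{(m-1)/2}\Big\}. \tag{1.1}
$$
We prove that branch and bound with the test of [20] uses $O(N(\varepsilon))$ evaluations in expectation (Theorem 3), and that every randomized algorithm needs this many (Theorem 5). When $n=m$, the upper bound has an additional factor $(1+\log(1/R(\varepsilon)))^{1/4}$. For fixed small $\tau$ and $n>m$, the orders are as follows.

| Task | Worst case | Smoothed |
|---|---|---|
| Whole Pareto front | $\varepsilon^{-n}$ | $\varepsilon^{-(n+m-1)/2}$ |
| Region of width $\varepsilon\le\sigma\le1$ | $\varepsilon^{-n}$ | $\sigma^{(m-1)/2}\,\varepsilon^{-(n+m-1)/2}$ |
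| Most preferred solution | $\varepsilon^{-n}$ | $\varepsilon^{-n/2}$ |

Up to logarithms, the last line holds simultaneously for all reference points (Theorem 4), so it also applies to interactive use. The main tool is an $L^2$ inequality for the near-minimizers of a linearly perturbed function, which requires no regularity of the function.

Section 2 fixes the notation and the perturbation model. Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2 Basics of multiobjective optimization

Let $m\ge2$ and $d=m-1$. We consider the problem
$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,$$
where $\Omega\subseteq[0,1]^n$ is nonempty and compact, and each $f_i$ is $1$-Lipschitz for the Euclidean norm $\|\cdot\|$.

For vectors, $\leqq$ and $<$ are meant componentwise, and $e=(1,\dots,1)^T$. A point $x\in\Omega$ is *$\varepsilon$-efficient* if no $y\in\Omega$ satisfies $F(y)\leqq F(x)-\varepsilon e$ and $F(y)\ne F(x)-\varepsilon e$. For $\varepsilon=0$ it is a *Pareto solution*. By compactness, for every $x\in\Omega$ there is a Pareto solution $y$ with $F(y)\leqq F(x)$.

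Given a reference point $r\in\mathbb R^m$ and $\rho>0$, we use the augmented achievement function [19] in the normalized form
$$s_r(z)=\max_{1\le i\le m}\ell_i(z-r),\qquad \ell_i(z)=\frac{z_i+\rho\sum_j z_j}{1+m\rho}.$$
Fixed unequal weights reduce to this case by rescaling the objectives. The function $s_r$ is nondecreasing in each component and satisfies
$$s_r(z+te)=s_r(z)+t. \tag{2.1}$$

Let $s^*=\min_\Omega s_r\circ F$. A Pareto solution attaining $s^*$ is a *most preferred solution*. The *region of interest* of width $\sigma\in[0,\infty]$ consists of the Pareto solutions $x$ with $s_r(F(x))\le s^*+\sigma$. For $\sigma=\infty$ it is the whole Pareto set.

**Definition 1.** Let $0<\varepsilon\le1$. A finite set $Y\subseteq\Omega$ is an *$(\varepsilon,\sigma)$-representation* if

1. for every $x\in\Omega$ with $s_r(F(x))\le s^*+\sigma$ there is $y\in Y$ with $F(y)\leqq F(x)+\varepsilon e$;
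2. every $y\in Y$ is $\varepsilon$-efficient and satisfies $s_r(F(y))\le s^*+\sigma+\varepsilon$.

**Definition 2.** Let $0<\tau\le1$ and $\kappa\ge1$. A *$(\tau,\kappa)$-perturbation* is a random matrix $A\in[-\tau,\tau]^{m\times n}$ whose density is at most $\kappa$ times the uniform density. The perturbed objective is $F_A(x)=F(x)+Ax$.

The data $\Omega$ and $F$ are fixed before $A$ is drawn. The problem to be solved is the perturbed one, so efficiency and $s^*$ refer to $F_A$ from now on.

We write $|X|$ for volume and $\#X$ for cardinality. A *$t$-minimizer* of $f$ on $Z$ is a point $x\in Z$ with $f(x)\le\inf_Zf+t$. The *$t$-grid* is the standard partition of a Euclidean space into half-open cubes of side $t$, called *cells*. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $n$ and $m$, and in Section 5 also on $\rho$.

## 3 Reference-point-based branch and bound algorithm

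We analyze the branch and bound core of the algorithm in [20]. We omit its evolutionary improvement phase and its adaptive rescaling of the objectives, and we merge $n$ successive bisections into one iteration.

### 3.1 The discarding test

A box of level $k$ is a closed dyadic cube of side $2^{-k}$ in $[0,1]^n$. We assume an exact feasibility test, which either reports that a box $B$ misses $\Omega$ or returns a point $c(B)\in B\cap\Omega$. This point depends only on $B$ and $\Omega$. For $\Omega=[0,1]^n$ one can take the midpoint.

The components of $F_A$ are $(1+\sqrt n)$-Lipschitz. For a box $B$ of level $k$, put
$$\eta_k=2(1+\sqrt n)\sqrt n\,2^{-k},\qquad u(B)=F_A(c(B)),\qquad l(B)=u(B)-\tfrac12\eta_ke.$$
Then
$$l(B)\leqq F_A(x)\qquad\text{for all }x\in B\cap\Omega. \tag{3.1}$$
The following is the test of [20], written with strict inequalities and applied with all current upper bounds.

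**Discarding test.** A box $B$ of the current collection $\mathcal B_k$ is discarded if some $B'\in\mathcal B_k$ satisfies one of the following conditions:

- a) $s_r(u(B'))<s_r(l(B))-\sigma$;
- b) $u(B')<l(B)$.

### 3.2 The complete algorithm

**Algorithm 1.** Start with $k=0$ and $\mathcal B_0=\{[0,1]^n\}$.

1. Evaluate $u(B)$ for every $B\in\mathcal B_k$.
2. Let $\mathcal R_k$ be the collection of boxes of $\mathcal B_k$ that are not discarded.
3. If $\eta_k<\varepsilon$, return $Y=\{c(B):B\in\mathcal R_k\}$.
4. Otherwise split every box of $\mathcal R_k$ into $2^n$ boxes of level $k+1$. Let $\mathcal B_{k+1}$ consist of those that meet $\Omega$, increase $k$, and go to step 1.

We first identify the boxes that survive.

**Lemma 1.** *At every level $k$ reached by Algorithm 1:*

1. *every point of the region of interest lies in a box of $\mathcal R_k$;*
2. *if $B\in\mathcal R_k$, then $s_r(u(B))\le s^*+\sigma+\eta_k$, and no $y\in\Omega$ satisfies $F_A(y)<u(B)-\eta_ke$.*

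*Proof.* Let $B\in\mathcal B_k$ contain a point $x$ of the region of interest. By (3.1), condition a) would give $s_r(u(B'))<s^*$, and condition b) would give $u(B')<F_A(x)$. Both are impossible, so the first assertion follows by induction on $k$.

Now let $B\in\mathcal R_k$. Some $B'\in\mathcal R_k$ contains a most preferred solution, and (3.1) gives $s_r(u(B'))\le s^*+\eta_k/2$. Since a) fails, $s_r(u(B))\le s^*+\sigma+\eta_k$.

Suppose that $F_A(y)<u(B)-\eta_ke$. We may take $y$ to be a Pareto solution. Then $s_r(F_A(y))\le s^*+\sigma$, so $y$ lies in some $B''\in\mathcal R_k$. Hence $u(B'')\leqq F_A(y)+\frac12\eta_ke<l(B)$, and $B$ would have been discarded. ∎

Let $\operatorname{cost}(A,r)$ be the number of evaluations of $F_A$ made by the algorithm.

**Theorem 1.** *Algorithm 1 returns an $(\varepsilon,\sigma)$-representation, and*
$$\operatorname{cost}(A,r)\le1+2^n\sum_{k:\ \eta_k\ge\varepsilon}\#\mathcal R_k. \tag{3.2}$$

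*Proof.* It suffices to check the first property of Definition 1 for Pareto solutions, and for these it follows from Lemma 1(1) and (3.1). The second property follows from Lemma 1(2), because $\eta_k<\varepsilon$ at the last level. Finally, $\#\mathcal B_{k+1}\le2^n\#\mathcal R_k$. ∎

## 4 Complexity results

### 4.1 An inequality for near-minimizers

A point can nearly minimize $f+\langle v,\cdot\rangle$ for many vectors $v$, and one vector $v$ can have many near-minimizers. The next lemma limits the extent to which both happen together.

Its proof passes from the Fourier transform to the Laplace transform, as is classical in one variable (see [12]). Sublevel set estimates are derived from oscillatory integrals in [4], and a related trade-off between convex caps and their duals appears in [1].

**Lemma 2.** *Let $X,V\subset\mathbb R^n$ be bounded Borel sets. Let $\varphi:X\to\mathbb R$ and $\psi:V\to\mathbb R$ be bounded Borel functions such that*
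$$\Delta(x,v):=\varphi(x)+\psi(v)+\langle v,x\rangle\ge0\quad\text{on }X\times V.$$
*Then for $\eta>0$ and nonnegative $\chi_1\in L^2(X)$, $\chi_2\in L^2(V)$,*
$$\iint_{\{\Delta\le\eta\}}\chi_1(x)\chi_2(v)\,dx\,dv\le\Big(\frac{35\eta}{n}\Big)^{n/2}\|\chi_1\|_{L^2}\|\chi_2\|_{L^2}.$$

*Proof.* We may assume that both norms equal one. The function
$$I(\zeta)=\iint_{X\times V}\chi_1(x)\chi_2(v)\exp(-\zeta\Delta(x,v))\,dx\,dv$$
is entire. Since $\Delta\ge0$, it is bounded on the half-plane $\operatorname{Re}\zeta\ge0$.

Let $\zeta=\mathrm it$ with $t\ne0$ real. The factors $\exp(-\mathrm it\varphi)$ and $\exp(-\mathrm it\psi)$ have modulus one, and the remaining kernel is $\exp(-\mathrm it\langle v,x\rangle)$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give $|I(\mathrm it)|\le(2\pi/|t|)^{n/2}$.

We now use the Phragmén–Lindelöf principle [5, 18]: an entire function of polynomial growth in a closed half-plane is bounded there by its supremum on the boundary line. Applied to $\zeta^nI(\zeta)^2$, it gives $I(t)\le(2\pi/t)^{n/2}$ for all $t>0$.

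The integral in the statement is at most $\exp(t\eta)I(t)$. Take $t=n/(2\eta)$ and note that $4\pi\exp(1)<35$. ∎

To apply the lemma to several objectives, we cut the objective space into small cells, as is also done in [3, 14]. Here the cells record the differences between objectives. The reason is the following elementary fact. If $z,z'\in\mathbb R^m$ satisfy $|(z'_i-z'_m)-(z_i-z_m)|\le\eta$ for all $i\le d$, then
$$z'_m<z_m-2\eta\quad\Longrightarrow\quad z'<z-\eta e. \tag{4.1}$$
Thus, among points with nearly equal differences, a nearly efficient point nearly minimizes the last objective. A first consequence has explicit constants and needs only one random vector.

**Theorem 2.** *Let $F$ be merely continuous on $\Omega$, and let $v\in\mathbb R^n$ be a bounded random vector with density $h\in L^2$. Let $\omega_i$ be the oscillation of $f_i-f_m$ on $\Omega$. The expected volume of the set of $\varepsilon$-efficient points of $F+\langle v,\cdot\rangle e$ is at most*
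$$\Big(\frac{70\varepsilon}{n}\Big)^{n/2}\|h\|_{L^2}\,|\Omega|^{1/2}\prod_{i=1}^{m-1}\Big(1+\frac{\omega_i}{\varepsilon}\Big)^{1/2}.$$

*Proof.* Partition $\Omega$ into at most $K=\prod_i(1+\omega_i/\varepsilon)$ Borel sets $Z$, on each of which every $f_i-f_m$ varies by at most $\varepsilon$. The perturbation does not change these differences. By (4.1), an $\varepsilon$-efficient point lying in $Z$ is a $2\varepsilon$-minimizer of $f_m+\langle v,\cdot\rangle$ on $Z$.

Apply Lemma 2 on $Z$ with $\varphi=f_m$, $\psi(v)=-\inf_Z(f_m+\langle v,\cdot\rangle)$, $\chi_1=1$ and $\chi_2=h$. Then sum over $Z$, using $\sum_Z|Z|^{1/2}\le(K|\Omega|)^{1/2}$. ∎

For $n\ge m$, the order $\varepsilon^{(n-m+1)/2}$ is that of a tube of radius $\sqrt\varepsilon$ around a smooth $(m-1)$-dimensional manifold. It holds here although the Pareto set need not be a manifold.

To count boxes we need a discrete form of Lemma 2.

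**Lemma 3.** *Let $Z\subset\mathbb R^n$ be finite, $f:Z\to\mathbb R$ and $t,b>0$. Let $W$ be a cube of side $\beta$ and $W'\subseteq W$ a Borel set. For $x\in Z$, put*
$$p(x)=\frac{|\{v\in W': x\text{ is a }t\text{-minimizer of }f+\langle v,\cdot\rangle\text{ on }Z\}|}{|W|},$$
*and let $\nu(x)$ be the number of points of $Z$ in the cell of the $b$-grid that contains $x$. Then*
$$\sum_{x\in Z}\frac{p(x)^2}{\nu(x)}\lesssim\Big(1+\frac{t}{b\beta}\Big)^n\frac{|W'|}{|W|}.$$

*Proof.* In each cell $Q$ that meets $Z$, choose $x_Q\in Z\cap Q$ with the largest value of $p$. The left side is at most $\Sigma:=\sum_Qp(x_Q)^2$.

Let $v_0$ be the center of $W$. For $x\in Q$ and $v\in W$, define
$$\varphi(x)=f(x_Q)-\langle v_0,x-x_Q\rangle,\qquad \psi(v)=nb\beta-\min_Z(f+\langle v,\cdot\rangle).$$
The numbers $\varphi(x)+\langle v,x\rangle$ and $f(x_Q)+\langle v,x_Q\rangle$ differ by $|\langle v-v_0,x-x_Q\rangle|\le nb\beta$. Hence $\Delta\ge0$, and $\Delta(x,v)\le t+2nb\beta$ whenever $v$ is counted in $p(x_Q)$.

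Take $\chi_1=p(x_Q)$ on $Q$, and let $\chi_2$ be the indicator of $W'$. Lemma 2 gives
$$b^n\beta^n\Sigma\lesssim(t+b\beta)^{n/2}(b^n\Sigma)^{1/2}|W'|^{1/2}.$$
Solving for $\Sigma$ proves the claim. ∎

### 4.2 A prescribed reference point

Let $a_1,\dots,a_m$ be the rows of $A$. Put $v=a_m$, and let $D\in\mathbb R^{d\times n}$ have the rows $a_i-a_m$. Define
$$g_D(x)=(f_i(x)-f_m(x))_{i\le d}+Dx,\qquad \varphi_D(x)=s_r\big(F(x)+(Dx,0)\big).$$
The map $g_D$ lists the differences between the perturbed objectives. By (2.1), $s_r(F_A(x))=\varphi_D(x)+\langle v,x\rangle$.

The substitution $A\mapsto(D,v)$ preserves volume. Hence, for every nonnegative measurable function $\Phi$ of the matrix,
$$\mathbb E\,\Phi\le2^{dn}\kappa\ \mathbb E_D\mathbb E_v\,\Phi, \tag{4.2}$$
where on the right $D$ and $v$ are independent and uniform on $[-2\tau,2\tau]^{d\times n}$ and on $V=[-\tau,\tau]^n$.

Fix a level $k$ with $\eta:=\eta_k\le1$, and write $\hat\sigma=\sigma+\eta$ and $R=R(\eta)$. Then $\eta\le R^2\le R$. Let $S$ be the set of points $c(B)$ of all boxes of level $k$ that meet $\Omega$. This set does not depend on $A$. Since the boxes have side $\asymp\eta$,
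$$\text{a set of diameter }O(t),\ t\ge\eta,\text{ contains }O((t/\eta)^n)\text{ points of }S. \tag{4.3}$$

Let $M_D(v)$ be the set of $\hat\sigma$-minimizers of $\varphi_D+\langle v,\cdot\rangle$ on $S$, and let
$$T=\{x\in M_D(v):\text{ no }y\in S\text{ satisfies }F_A(y)<F_A(x)-\eta e\}.$$
A point lies in at most $2^n$ boxes of one level. Lemma 1 therefore gives
$$\#\mathcal R_k\le2^n\,\#T. \tag{4.4}$$

We first measure the effect of condition a). Let $U$ be a cell of the $R$-grid and $W$ a cell of the $\tau R$-grid. We say that $W$ *selects* $x$ if $x\in M_D(v)$ for some $v\in W\cap V$. The pair $(U,W)$ is *active* if $W$ selects a point of $U$. Let $\mu_D(x)$ be the number of cells that select $x$.

**Lemma 4.** *For every $D$, there are $O(R^{-n})$ active pairs, and $\sum_{x\in S}\mu_D(x)^2\lesssim\eta^{-n}$.*

*Proof.* If $R=1$, only $O(1)$ cells are involved, and both claims follow from (4.3). Let $R<1$, so that $\hat\sigma=\tau R^2$.

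For the first claim we use Minty's change of variables [13]. If $x\in M_D(v)$ and $x'\in M_D(v')$, adding the two defining inequalities gives $\langle v-v',x-x'\rangle\le2\hat\sigma$. Thus $\xi=x-v/\tau$ and $\xi'=x'-v'/\tau$ satisfy
$$\|x-x'\|^2+\tau^{-2}\|v-v'\|^2\le\|\xi-\xi'\|^2+4R^2.$$
Consequently, the pairs $(x,v)$ whose $\xi$ lies in a given cell of the $R$-grid account for $O(1)$ active pairs. Since $\xi\in[-1,2]^n$, there are $O(R^{-n})$ such cells.

For the second claim, put $f=\varphi_D+\frac\tau2\|\cdot\|^2$. Let $x\in M_D(v)$ with $v\in W\cap V$. Take any $v'\in W$ and set $w=v'-\tau x\in[-3\tau,3\tau]^n$. For $y\in S$,
$$f(y)-f(x)+\langle w,y-x\rangle\ge-\hat\sigma+\langle v'-v,y-x\rangle+\tfrac\tau2\|y-x\|^2\ge-(1+\tfrac n2)\hat\sigma.$$
So $x$ is a $(1+\frac n2)\hat\sigma$-minimizer of $f+\langle w,\cdot\rangle$ for a set of vectors $w$ of volume at least $\mu_D(x)(\tau R)^n$.

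Apply Lemma 3 to the cube $[-3\tau,3\tau]^n$ with $b=R^2$. We have $p(x)\ge\mu_D(x)(R/6)^n$, and $\nu(x)\lesssim(R^2/\eta)^n$ by (4.3). It follows that $R^{2n}\sum_x\mu_D(x)^2\lesssim(R^2/\eta)^n$. ∎

Next we show that nearby points rarely have the same objective differences. The argument is a second-moment version of the one used for random projections in [11]. Put
$$b=\frac{\eta}{\tau R},\qquad \nu_D(x)=\#\{y\in S:\|y-x\|\le\sqrt n\,b,\ \|g_D(y)-g_D(x)\|_\infty\le\eta\}.$$
Define $\Lambda(\eta)=1$ if $n\ne m$, and $\Lambda(\eta)=(1+\log(1/R(\eta)))^{1/4}$ if $n=m$.

**Lemma 5.** *If $n>d$, then $\mathbb E_D\,\nu_D(x)^2\lesssim\Lambda(\eta)^4\,(\tau^{-n}R^{d-n})^2$ for every $x\in S$.*

*Proof.* Put $\lambda=\eta/\tau$, so that $b=\lambda/R$. Consider $y,y'\in S$ within distance $\sqrt n\,b$ of $x$. Let $L_y$ be the line through $x$ and $y$, or a fixed line through $x$ if $y=x$. Choose orthonormal vectors $e_1,e_2$ such that $e_1$ is parallel to $L_y$ and $y'-x$ lies in their span.

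The coordinates of a row of $D$ along $e_1$ and $e_2$ are $O(\tau)$ and have joint density $O(\tau^{-2})$. If $y$ is counted in $\nu_D(x)$, the first coordinate is confined to an interval of length $2\eta/\|y-x\|$. If $y'$ is also counted, then, given the first coordinate, the second is confined to an interval of length $2\eta/\operatorname{dist}(y',L_y)$. The $d$ rows are independent, so both points are counted with probability
$$\lesssim\Big(1+\frac{\|y-x\|}{\lambda}\Big)^{-d}\Big(1+\frac{\operatorname{dist}(y',L_y)}{\lambda}\Big)^{-d}.$$

We sum over the scales $2^j\lambda$ with $1\le2^j\le2\sqrt n/R$. The points $y'$ within distance $2^j\lambda$ of $L_y$ are covered by $O(2^{-j}/R)$ sets of diameter $O(2^j\lambda)$. By (4.3), there are $O(\tau^{-n}R^{-1}2^{j(n-1)})$ of them. The sum of the second factor over $y'$ is therefore
$$\lesssim\tau^{-n}R^{-1}\sum_j2^{j(n-1-d)}\lesssim\Lambda(\eta)^4\,\tau^{-n}R^{d-n}.$$
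Similarly, the sum of the first factor over $y$ is $\lesssim\tau^{-n}\sum_j2^{j(n-d)}\lesssim\tau^{-n}R^{d-n}$. Multiplying the two bounds proves the lemma. ∎

We can now prove the main upper bound.

**Theorem 3.** *Let $\Omega$, $F$ and $r$ be arbitrary, and let $A$ be a $(\tau,\kappa)$-perturbation. For $0<\varepsilon\le1$ and $0\le\sigma\le\infty$,*
$$\mathbb E\operatorname{cost}(A,r)\lesssim\kappa\,\min\Big\{\Big(\frac{R(\varepsilon)}{\varepsilon}\Big)^n,\ \Lambda(\varepsilon)N(\varepsilon)\Big\}.$$

*Proof.* We begin with one level. Each cell $U$ contains $O((R/\eta)^n)$ points of $S$, and $|W|/|V|=(R/2)^n$. The first part of Lemma 4 gives
$$\mathbb E_v\#T\lesssim(R/\eta)^n. \tag{4.5}$$
If $n\le d$, the right side equals $N(\eta)$, because $R^2\ge\eta$ and $\tau\le1$.

Let $n>d$ and fix $D$. For a cell $J$ of the $\eta$-grid in $\mathbb R^d$, put
$$Z_{U,J}=\{x\in S\cap U:g_D(x)\in J\}.$$
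The map $g_D$ is $O(1)$-Lipschitz, so for each $U$ only $O((R/\eta)^d)$ of these sets are nonempty. By (4.1), a point of $T\cap Z_{U,J}$ is a $2\eta$-minimizer of $f_m+\langle v,\cdot\rangle$ on $Z_{U,J}$.

For $x\in Z_{U,J}$, let $p_W(x)$ be the proportion of vectors $v\in W$ for which $x$ is such a minimizer. Then
$$\mathbb E_v\#T\le R^n\sum_{(x,W):\ W\text{ selects }x}p_W(x).$$
Lemma 3, with $t=2\eta$ and $b\beta=\eta$, shows that $\sum_{x\in Z_{U,J}}p_W(x)^2/\nu_D(x)\lesssim1$ for all $U,W,J$. Summing over the active pairs and over $J$ gives
$$\sum_{(x,W):\ W\text{ selects }x}\frac{p_W(x)^2}{\nu_D(x)}\lesssim R^{-n}\Big(\frac R\eta\Big)^d.$$
We apply the Cauchy–Schwarz inequality twice and use the second part of Lemma 4:
$$
\begin{aligned}
\mathbb E_v\#T&\lesssim R^{n/2}\Big(\frac R\eta\Big)^{d/2}\Big(\sum_{x\in S}\mu_D(x)\nu_D(x)\Big)^{1/2}\\
&\lesssim R^{n/2}\Big(\frac R\eta\Big)^{d/2}\eta^{-n/4}\Big(\sum_{x\in S}\nu_D(x)^2\Big)^{1/4}.
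\end{aligned}
$$
Now average over $D$. Jensen's inequality, Lemma 5 and $\#S\lesssim\eta^{-n}$ yield
$$\mathbb E_D\mathbb E_v\#T\lesssim\Lambda(\eta)\,(\tau\eta)^{-n/2}\Big(\frac{R^2}{\eta}\Big)^{d/2}. \tag{4.6}$$

It remains to sum over the levels, using (3.2), (4.2) and (4.4). The levels with $\eta_k>1$ contribute $O(1)$. Both $R(\eta)^2/\eta$ and $\Lambda(\eta)$ are nonincreasing in $\eta$. Hence each of the bounds (4.5) and (4.6) is $\eta^{-n/2}$ times a nonincreasing function of $\eta$. Its sum over the geometric sequence $\eta_k\ge\varepsilon$ is therefore at most a constant times its value at $\varepsilon$. ∎

The theorem also has a nonrandom consequence. The cost is monotone in $\varepsilon$, so Markov's inequality and the Borel–Cantelli lemma can be applied along $\varepsilon=2^{-j}$. For almost every $A\in[-\tau,\tau]^{m\times n}$ there is a constant $C_A$ such that the cost is at most $C_AN(\varepsilon)\log^2(2/\varepsilon)$ for all $\varepsilon\le1$.

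### 4.3 Reference points chosen afterwards

In interactive use, the reference point depends on what the decision maker has already seen, and hence on $A$. The next theorem allows any such dependence, because the supremum is inside the expectation.

**Theorem 4.** *Under the assumptions of Theorem 3,*
$$\mathbb E\sup_{r\in\mathbb R^m}\operatorname{cost}(A,r)\lesssim\kappa\,\min\Big\{\Big(\frac{R(\varepsilon)}{\varepsilon}\Big)^n\log^{m-1}\frac2\varepsilon,\ \ \tau^{-n/2}\varepsilon^{-(n+m-1)/2}\Big\}.$$

*Proof.* The supremum is measurable, since the run is determined by finitely many piecewise linear inequalities in $(A,r)$. For every $r$, the set $T$ is contained in the corresponding set for $\sigma=\infty$, which does not depend on $r$. The second bound therefore follows from the proof of Theorem 3.

For the first bound, fix a level as before and fix $D$. It suffices to prove
$$\mathbb E_v\sup_r\#T\lesssim(R/\eta)^n\log^d(2/\eta), \tag{4.7}$$
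because the levels can then be summed as above. If $R=1$, this follows from (4.3). Let $R<1$, so that $\hat\sigma=\tau R^2$.

For $i\ne j$, the function $t_{ij}=(\ell_i-\ell_j)\circ F_A$ does not depend on $v$ and has oscillation $O(1)$. Enclose its range in a half-open interval $I_{ij}$ of length $2^P\hat\sigma$, where $P\lesssim\log(2/\eta)$ is a nonnegative integer. Subdivide $I_{ij}$ dyadically down to length $\hat\sigma$.

Fix $i$, and choose one of the $P+1$ dyadic lengths for each $j\ne i$. Group the points $x\in S$ according to the intervals of these lengths that contain the numbers $t_{ij}(x)$. In this way we obtain $m(P+1)^d$ partitions of $S$, none of which depends on $r$ or $v$. For a class $Z$ of a partition with index $i$, let $M_Z(v)$ be the set of $2\hat\sigma$-minimizers of $\ell_i\circ F_A$ on $Z$. We claim that
$$\sup_r\#T\le\sum_{\text{partitions }\mathcal Z}\ \max_{Z\in\mathcal Z}\#M_Z(v). \tag{4.8}$$

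Indeed, fix $r$ and $i$, and put $c_j=\ell_i(r)-\ell_j(r)$. The index $i$ attains the maximum in $s_r(F_A(x))$ exactly when $t_{ij}(x)\ge c_j$ for all $j\ne i$. The shortest dyadic intervals that meet $[c_j,\infty)$ form a terminal segment of $I_{ij}$, contained in $[c_j-\hat\sigma,\infty)$. By binary expansion, this segment is a union of dyadic intervals of distinct lengths.

Hence the points at which $i$ attains the maximum are covered by at most one class $Z$ from each partition with index $i$, and these classes satisfy
$$s_r(F_A(y))\le\ell_i(F_A(y)-r)+\hat\sigma\qquad(y\in Z).$$
If $x\in T\cap Z$ and $i$ attains the maximum at $x$, then for all $y\in Z$,
$$\ell_i(F_A(x)-r)\le s_r(F_A(y))+\hat\sigma\le\ell_i(F_A(y)-r)+2\hat\sigma.$$
Thus $x\in M_Z(v)$, which proves (4.8).

Now fix one partition. Split $V$ into Borel sets $V_Z$ such that $Z$ attains the maximum in (4.8) for $v\in V_Z$. For $x\in Z$, put $p(x)=|\{v\in V_Z:x\in M_Z(v)\}|/|V|$.

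Since $\ell_i(e)=1$, the function $\ell_i\circ F_A$ is a fixed function plus $\langle v,\cdot\rangle$. Lemma 3 with $W=V$, $W'=V_Z$ and $b=R^2$, together with (4.3), gives
$$\sum_{x\in Z}p(x)^2\lesssim\Big(\frac{R^2}{\eta}\Big)^n\frac{|V_Z|}{|V|}.$$
The ratios $|V_Z|/|V|$ add up to one. Therefore
$$\mathbb E_v\max_Z\#M_Z(v)=\sum_{x\in S}p(x)\lesssim(\#S)^{1/2}\Big(\frac{R^2}{\eta}\Big)^{n/2}\lesssim\Big(\frac R\eta\Big)^n.$$
Together with (4.8), this proves (4.7). ∎

In particular, let $\sigma\le\varepsilon$. A session with $K$ adaptively chosen reference points then costs $O(\kappa K(\tau\varepsilon)^{-n/2}\log^{m-1}(2/\varepsilon))$ evaluations in expectation.

## 5 Lower bounds

We now show that $N(\varepsilon)$ is a property of the problem rather than of Algorithm 1. In this section $\Omega=[0,1]^n$. Put $d_0=\min\{n,d\}$ and $q=n-d_0$, and write $x=(y,z)\in\mathbb R^{d_0}\times\mathbb R^q$.

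### 5.1 A problem with many nearly efficient points

To obtain the correct power of $\tau$, we need many sheets of Pareto solutions that do not dominate one another. We separate their images by inserting the digits of $z$ into the expansion of $y$.

**Lemma 6.** *Let $M\ge1$ be an integer, $k=(2M)^{d_0}$ and $\alpha=(2M)^{-q}$. There are a set $G_0\subseteq[0,1]^n$ with $|G_0|\gtrsim1$ and an $O(1)$-Lipschitz map $g_0:G_0\to[0,1]^{d_0}$ such that:*

1. *$G_0$ is a finite union of disjoint closed boxes, called pieces, and the $z$-factor of each piece is a cube of side $1/k$;*
2. *on each piece, $g_0(y,z)=\alpha y+\mathrm{const}$;*
3. *if $x,x'$ lie in different pieces, then $\|x-x'\|\gtrsim1/k$ and $\|g_0(x)-g_0(x')\|\gtrsim\alpha\|x-x'\|$.*

*Proof.* For integer bases $N_1,\dots,N_j\ge1$, integer digits $0\le a_i<N_i$ and $t\in[0,1]$, define recursively
$$[\,;t]=t,\qquad[a_1,\dots,a_j;t]=\frac{2a_1+[a_2,\dots,a_j;t]}{2N_1}\in[0,1].$$
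With constants depending only on $j$, we have
$$\big|[a;t]-[a';t']\big|\asymp\sum_{i=1}^j\frac{|a_i-a'_i|}{N_1\cdots N_i}+\frac{|t-t'|}{N_1\cdots N_j}. \tag{5.1}$$
This is clear if $a=a'$. Otherwise, let $i$ be the first position at which the digits differ. The left side is between one and three times $2^{-i}|a_i-a_i'|/(N_1\cdots N_i)$, and every later term on the right is at most $1/(N_1\cdots N_i)$.

For $i\le d_0$ and $j\le q$, take digits $0\le c_i<M^{i-1}$ and $0\le a_{ij}<M$, and parameters $u_i,t_j\in[0,1]$. Put
$$y_i=[c_i;u_i],\qquad z_j=[a_{1j},\dots,a_{d_0j};t_j],\qquad g_0(y,z)_i=[c_i,a_{i1},\dots,a_{iq};u_i],$$
where $c_i$ has base $M^{i-1}$ and $a_{ij}$ has base $M$. Each choice of digits defines one piece. The pieces have total volume $2^{-d_0(1+q)}$, and the first two assertions hold by construction.

By (5.1), the distances between points and between their images are comparable to weighted sums of the differences of the digits and parameters. The weights are as follows.

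| | $c_i$ | $a_{ij}$ | $u_i$ | $t_j$ |
|---|---|---|---|---|
| in $x$ | $M^{1-i}$ | $M^{-i}$ | $M^{1-i}$ | $M^{-d_0}$ |
| in $g_0(x)$ | $M^{1-i}$ | $M^{1-i-j}$ | $M^{1-i-q}$ | $0$ |

The second row never exceeds the first, so $g_0$ is $O(1)$-Lipschitz. Except in the last column, the second row is at least $M^{-q}$ times the first. For points in different pieces, some digit differs. It contributes at least $M^{-d_0}$ to the sum for $x$, which dominates each term of the last column. This proves the third assertion. ∎

**Lemma 7.** *There is $\tau_0=\tau_0(n,m,\rho)>0$ with the following property. For $0<\tau\le\tau_0$, $0<\varepsilon\le1$, $0\le\sigma\le\infty$ and $r\in\mathbb R^m$, there is a map $F$ with $\frac12$-Lipschitz components such that, for every $A\in[-\tau,\tau]^{m\times n}$, the set $X_A$ of points $x$ satisfying*
$$s_r(F_A(x))\le s^*+\frac{\sigma+\varepsilon}4,\qquad \max_i\big(F_A(x')-F_A(x)\big)_i\ge-\frac\varepsilon4\quad\text{for all }x'\in\Omega \tag{5.2}$$
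*has volume $|X_A|\gtrsim\varepsilon^nN(\varepsilon)$.*

*Proof.* We use a small constant $\theta$, a large constant $C_0$ and a small constant $\tau_0$. They are chosen in this order and depend only on $n,m,\rho$.

*Construction.* Put $R=R(\varepsilon)$ and $\delta=R/(8n)$. If $q\ge1$, let $M$ be the largest integer with $\theta(2M)^{-q}\ge C_0\tau$. If $q=0$, let $M=1$. For small $\tau_0$, the parameters of Lemma 6 then satisfy
$$\theta\alpha\ge C_0\tau,\qquad\text{and}\qquad k\gtrsim\tau^{-d/q}\ \text{ if }q\ge1. \tag{5.3}$$

A *block* is a set $\delta(2\mathbf j+G_0)$, where $\mathbf j\in\mathbb Z^n$ and $\delta(2\mathbf j+[0,1]^n)\subseteq\Omega$. Its pieces are the images of the pieces of $G_0$. Let $G$ be the union of all blocks. Number the residue classes of $\mathbb Z^n$ modulo $4n$ by $0,\dots,(4n)^n-1$, and let $\iota(\mathbf j)$ be the number of the class of $\mathbf j$.

For $x=(y,z)=\delta(2\mathbf j+\xi)\in G$, define
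$$g(x)=\theta\delta\big(g_0(\xi)+(2\iota(\mathbf j),0,\dots,0)\big),\qquad H(x)=2\tau\|x-x^\circ\|^2+20nk\tau\|z-z_c\|^2.$$
Here $x^\circ$ is the center of $\Omega$, and $z_c$ is the center of the $z$-factor of the piece containing $x$.

The map $g$ is $O(\theta)$-Lipschitz on $G$, since different blocks are at least $\delta$ apart. The last term of $H$ is at most $5n^2\tau\delta^2/k$ and has gradient $O(\tau\delta)$ on each piece. Different pieces are $\gtrsim\delta/k$ apart, so $H$ is $O(\tau)$-Lipschitz on $G$.

Define $\Pi:\mathbb R^d\to\mathbb R^m$ by $\Pi u=(u,0)-\ell_m((u,0))e$. This map is injective and $\ell_m\circ\Pi=0$. All coefficients of $\ell_m$ are positive, so by compactness there is $\gamma\in(0,1]$ with
$$\max_i(\Pi u)_i\ge\gamma\|u\|\qquad(u\in\mathbb R^d).$$
Pad $g$ with zeros to a vector in $\mathbb R^d$, and put on $G$
$$F(x)=r-C(1,\dots,1,0)^T+\Pi g(x)+H(x)e.$$
Here $C$ is so large that the index $m$ attains the maximum in $s_r(F_A(x))$ for all $x\in G$ and all $A$.

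For small $\theta$ and $\tau_0$, the components of $F$ are $\frac18$-Lipschitz on $G$, and $\sqrt n\,\tau\le\frac18$. Extend them to $\Omega$ by
$$f_i(x)=\min_{x'\in G}\big(f_i(x')+\tfrac18\|x-x'\|\big)+\tfrac14\operatorname{dist}(x,G).$$
The extensions are $\frac12$-Lipschitz. If $x'$ is a point of $G$ nearest to $x$, then $f_i(x)\ge f_i(x')+\frac18\|x-x'\|$, and so $F_A(x')\leqq F_A(x)$. It therefore suffices to consider competitors in $G$, both for $s^*$ and in (5.2).

*The achievement condition.* Fix $A$, and define $D$ as in Section 4.2. Then $Ax=\Pi Dx+\langle\bar v,x\rangle e$, where $\langle\bar v,x\rangle=\ell_m(Ax)$. The vector $\bar v$ is a convex combination of the rows of $A$. Put
$$x_A=(y_A,z_A)=x^\circ-\frac{\bar v}{4\tau}\in[\tfrac14,\tfrac34]^n,\qquad H_A(x)=2\tau\|x-x_A\|^2+20nk\tau\|z-z_c\|^2.$$
On $G$, both $H+\langle\bar v,\cdot\rangle$ and $s_r\circ F_A$ differ from $H_A\ge0$ by constants.

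Let $G_A$ be the block whose index satisfies $x_A\in\delta(2\mathbf j+[0,2)^n)$. It exists because $\delta\le1/8$. For $x\in G_A$,
$$\|x-x_A\|\le2\sqrt n\,\delta,\qquad H_A(x)\le16n^2\tau\delta^2\le\frac{\sigma+\varepsilon}4. \tag{5.4}$$
Thus every point of $G_A$ satisfies the first condition in (5.2).

*The efficiency condition.* Let $D'=(D_y,D_z)$ consist of the first $d_0$ rows of $D$, so that $\|D'\|\le2n\tau$. Put $\hat g(x)=g(x)+D'x$. For $x\in G_A$ and $x'\in G$,
$$\max_i\big(F_A(x')-F_A(x)\big)_i\ge H_A(x')-H_A(x)+\gamma\|\hat g(x')-\hat g(x)\|. \tag{5.5}$$
We distinguish three cases.

First, if $\|x'-x_A\|\ge3n\delta$, the right side is nonnegative by (5.4).

Second, suppose that $\|x'-x_A\|<3n\delta$ and that $x,x'$ lie in different pieces. Then $\|x-x'\|\le5n\delta$. If their blocks differ, the values of $\iota$ differ, so $\|g(x)-g(x')\|\ge\theta\delta$. If their blocks agree, Lemma 6 applies. In either situation, by (5.3),
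$$\|g(x)-g(x')\|\gtrsim\theta\alpha\|x-x'\|\ge C_0\tau\|x-x'\|.$$
The functions $H_A$ and $x\mapsto D'x$ are $O(\tau)$-Lipschitz. None of these implied constants depends on $\theta$ or $C_0$. For large $C_0$, the right side of (5.5) is therefore again nonnegative.

Third, let $x=(y,z)$ and $x'=(y',z')$ lie in the same piece. Put
$$\lambda=-4\tau(\theta\alpha I+D_y)^{-T}(y-y_A).$$
For large $C_0$, the inverse has norm at most $2/(C_0\tau)$, and $\|\lambda\|\le16\sqrt n\,\delta/C_0\le\gamma\delta$. The right side of (5.5) is then at least $\mathcal L(x')-\mathcal L(x)$, where $\mathcal L=H_A+\langle\lambda,\hat g\rangle$. Completing squares on the piece gives
$$\mathcal L(y',z')=2\tau\|y'-y\|^2+(2+20nk)\tau\|z'-z^*(y)\|^2+\mathrm{const},$$
where
$$z^*(y)=z_c-\frac{4\tau(z_c-z_A)+D_z^T\lambda}{2(2+20nk)\tau},\qquad \|z^*(y)-z_c\|\le\frac{10n\tau\delta}{40nk\tau}=\frac{\delta}{4k}.$$

Consequently, for every $y$ in the $y$-factor of a piece of $G_A$, the point $(y,z)$ lies in that piece and in $X_A$ whenever
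$$\|z-z^*(y)\|\le t_*:=\min\Big\{\frac\delta{4k},\ \Big(\frac{\varepsilon}{4(2+20nk)\tau}\Big)^{1/2}\Big\}.$$

*The volume.* These points fill a fraction $\gtrsim(kt_*/\delta)^q$ of each piece of $G_A$. Since $|G_A|\gtrsim\delta^n$,
$$|X_A|\gtrsim R^{d_0}\min\{R,\sqrt{k\varepsilon/\tau}\}^{\,q}.$$
For $q=0$, this is $R^n\ge\varepsilon^nN(\varepsilon)$. For $q\ge1$, (5.3) shows that it is
$$\gtrsim\min\{R^n,\ R^d\varepsilon^{(n-d)/2}\tau^{-n/2}\}=\varepsilon^nN(\varepsilon).\qquad∎$$

### 5.2 Arbitrary algorithms

We consider randomized algorithms that evaluate the objectives at adaptively chosen points and return a subset of the evaluated points. An algorithm may know $A$, and it need not certify its answer. The proof uses the standard device of hiding small wells in a function [15].

**Theorem 5.** *There is $c=c(n,m,\rho)>0$ with the following property. Let $0<\tau\le\tau_0$, $0<\varepsilon\le1$, $0\le\sigma\le\infty$ and $r\in\mathbb R^m$. Let $A$ have any distribution on $[-\tau,\tau]^{m\times n}$. For every algorithm there is a map $\tilde F$ with $1$-Lipschitz components, not depending on the realization of $A$, such that the algorithm returns an $(\varepsilon,\sigma)$-representation for $\tilde F_A$ within $cN(\varepsilon)$ evaluations with probability at most $1/10$.*

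*Proof.* Take $F$ from Lemma 7. The components of $F_A$ are $1$-Lipschitz. Divide $\Omega$ into equal cubes of diameter between $\varepsilon/8$ and $\varepsilon/4$. Call the center $w$ of a cube *good* if the cube meets $X_A$. For every $A$, there are at least $N_1$ good centers, where $N_1\asymp N(\varepsilon)$ does not depend on $A$. By (5.2), a good center satisfies
$$s_r(F_A(w))\le s^*+\max\{\sigma,\varepsilon\},\qquad\max_i\big(F_A(x)-F_A(w)\big)_i\ge-\frac\varepsilon2\quad(x\in\Omega). \tag{5.6}$$

Mark each center independently with probability $\min\{1,3/N_1\}$, and put
$$\psi(x)=\max\Big\{0,\ \max_{w\text{ marked}}\big(3\varepsilon-\tfrac12\|x-w\|\big)\Big\},\qquad\tilde F=F-\psi e.$$
The components of $\tilde F$ are $1$-Lipschitz. The probability that no good center is marked is at most $\exp(-3)<1/20$.

Run the algorithm on $F_A$. Its first $\lfloor cN(\varepsilon)\rfloor$ evaluation points are independent of the marks, and each is within distance $6\varepsilon$ of only $O(1)$ centers. For small $c$, the probability that $\psi$ is positive at one of these points is at most $1/20$.

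Suppose that neither event occurs, and that the run on $\tilde F_A$ stops within $cN(\varepsilon)$ evaluations. This run coincides with the run on $F_A$, so $\psi=0$ on its output $Y$. Let $w$ be a marked good center, and put $\tilde s^*=\min_\Omega s_r\circ\tilde F_A$. We have $\tilde F_A(w)=F_A(w)-3\varepsilon e$ and $\tilde s^*\ge s^*-3\varepsilon$.

If $\sigma\ge\varepsilon$, then $s_r(\tilde F_A(w))\le\tilde s^*+\sigma$. Definition 1 requires a point $x\in Y$ with $F_A(x)\leqq F_A(w)-2\varepsilon e$, which contradicts (5.6).

If $\sigma<\varepsilon$, then $\tilde s^*\le s^*-2\varepsilon$. Applied to a most preferred solution of $\tilde F_A$, Definition 1 requires a point $x\in Y$ with $s_r(F_A(x))\le s^*-\varepsilon$. This is impossible.

Hence the probability of success, averaged over the marks, is at most $1/10$. Some fixed choice of marks satisfies the same bound. ∎

For $\tau\le\tau_0$, bounded $\kappa$ and $n\ne m$, Theorems 3 and 5 show that the smoothed complexity is $\Theta(N(\varepsilon))$, uniformly in $\varepsilon$, $\sigma$ and $\tau$. For $n=m$, the same holds when $\sigma\le\varepsilon$ or $\sigma\ge\tau$. In between, the bounds differ by at most a constant times $\Lambda(\varepsilon)$. Taking $A=0$ and $\tau=\min\{\varepsilon,\tau_0\}$ in Theorem 5 recovers the worst-case order $\varepsilon^{-n}$ for every $\sigma$.

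## 6 Conclusion

Preference information is introduced into branch and bound algorithms in order to save computation, but the saving is invisible in the worst case. We have determined it for arbitrary Lipschitz problems under a random linear perturbation. For $n\ge m$ and a perturbation of fixed size, the whole Pareto front costs order $\varepsilon^{-(n+m-1)/2}$ evaluations. A region of interest of width $\sigma$ reduces this by the factor $\sigma^{(m-1)/2}$, down to $\varepsilon^{-n/2}$ for the most preferred solution. The discarding test of Wu and Yang attains these orders, and no other algorithm improves on them.

Three questions remain open. We do not know whether the factor $\Lambda$ is needed when $n=m$. For reference points chosen after the perturbation, we have not determined the dependence on $\sigma$ between the two extreme cases. Finally, our analysis assumes an exact feasibility test, and constraints that can only be bounded approximately require a separate argument.
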